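\documentclass[journal,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\NP}{n_\mathrm{p}}
\newcommand{\NX}{n_\mathrm{x}}
\newcommand{\NY}{n_\mathrm{y}}
\newcommand{\NU}{n_\mathrm{u}}
\newcommand{\xo}{x_\mathrm{o}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathfrak{F}}
\newcommand{\Y}{\mathfrak{Y}}
\newcommand{\Hk}{\mathcal{H}_{\mathfrak{F}}}
\newcommand{\tB}{\widetilde{B}}
\newcommand{\tC}{\widetilde{C}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{A Direct Proof of the Realization Theorem for LPV State-Space
Representations with Affine Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the realization theorem of
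Petreczky, T\'oth and Merc\`ere. The theorem concerns linear
parameter-varying state-space representations that are affine in the
current value of the scheduling variable, and it assumes that the
scheduling set affinely spans its ambient space. It states that an
input-output function is realizable exactly when it has an impulse
response representation with a Hankel matrix of finite rank, and that this
rank is the minimal dimension. It also states that minimality amounts to
span-reachability together with observability, and that minimal
realizations differ by a constant change of basis. The proof rests on one
recursion and one induction, which serve both for discrete time and for
continuous time with piecewise-continuous signals. It needs neither a
reduction to switched systems nor any result on Fliess operators. We also
recover the rank tests for reachability and observability and, under rank
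conditions on a finite Hankel block, the correctness of the Ho-Kalman
algorithm.
\end{abstract}

\section{Introduction}

A \emph{linear parameter-varying} (LPV) model is a linear system whose
matrices are steered by an external signal, the \emph{scheduling variable}
\cite{Toth10}. In identification and control design one usually asks that
the matrices be affine in the present value of this signal. Such models are
called \emph{LPV-SSA representations}. Since experiments reveal only
input-output behavior, it matters which behaviors these models can produce,
how many states they need, and how two models of one behavior are related.

Petreczky, T\'oth and Merc\`ere \cite{PTM17} settled these questions in
\emph{continuous time} (CT) and \emph{discrete time} (DT), for every
scheduling set of full affine span. Their proof has several layers. They
first show that the coefficients of the \emph{impulse response
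representation} (IIR, in their abbreviation) are unique. In CT this step
uses analytic dependence on switching times, mixed derivatives in those
times, identification of a convolution kernel almost everywhere, and
$L^1$-continuity of Fliess operators. They then extend the input-output
function to a larger scheduling set, restrict it to a finite one, and check
that every system-theoretic notion survives the passage to the resulting
switched system. Finally they invoke the realization theories of switched
systems in CT \cite{Pet11} and in DT \cite{PBS13}, which in turn rely on
rational formal power series.

In this paper we prove the same theorem, under the same hypotheses, without
these layers. The initial state and the input are absorbed into one family
of signals $Z_c$, indexed by coefficient sequences $c$. These signals obey
a first-order recursion that has the same form in CT and DT. Read forwards,
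the recursion solves the state equation. Read backwards, it shows that
$Z_c$ vanishes identically only if $c=0$, because $Z_c(t)$ depends on the
past alone while the present input and scheduling values are free. This one
fact gives the uniqueness of the IIR and the algebraic meaning of
reachability and observability. A few lines of linear algebra complete the
proof. From analysis we use only Fubini's theorem, termwise integration of
uniformly convergent series, and unique solvability of linear differential
equations.

Several ingredients have a long history. The closing linear algebra is the
classical shift construction on the columns of a Hankel matrix
\cite{Sch61,Isi73,Fli74,Son79}; we include it in full and claim no novelty
for it. The recursion for iterated integrals is the one behind the
Peano-Baker and Chen-Fliess series, and the uniqueness of the coefficients
of a Chen-Fliess series is also classical \cite{Fli81}. Extracting
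coefficients by changing a signal at its endpoint is the idea of the
functional Taylor expansion, which goes back to Fliess; see \cite{DT22},
where linear independence of iterated integrals is proved as well. Letting
scheduling values run through a basis already occurs in
\cite{PMT12,PTM17}. Our contribution is the arrangement in which a single
induction handles the initial state, the input, the scheduled output map
and both time axes. The other treatments known to us also pass through an
auxiliary system class: the DT precursor \cite{PMT12} uses switched
systems, and the recent DT account \cite[Sec.~IV-B]{PORD26} uses
state-linear systems and a theorem of \cite{Son79}. The behavioral theory
of \cite{PTM23} builds on \cite{PTM17}.

Sections \ref{sec:not} and \ref{sec:pre} fix the notation and the system
class. Section \ref{sec:main} states the results, and the Appendix proves
them. Numbered statements of \cite{PTM17} refer to its arXiv version of
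January 2016. Its Theorems 5 and 6, on revealing scheduling signals and on
meromorphic representations, are separate results and are not treated here.

\section{Notation}\label{sec:not}

Let $Q=\{0,\ldots,\NP\}$, and let $Q^*$ be the set of finite words over
$Q$. We write $\epsilon$ for the empty word, $|s|$ for the length of $s$,
and $sr$ for concatenation. Unless stated otherwise, $i,j$ range over $Q$
and $s,r$ over $Q^*$. For square matrices $A_i$ put $A_\epsilon=I$ and
$A_{si}=A_iA_s$, so that $A_{sr}=A_rA_s$. The Frobenius norm is
$\|\cdot\|$, and $e_1$ is the first unit vector.

The time axis is $\mathbb{T}=[0,\infty)$ in CT and
$\mathbb{T}=\{0,1,2,\ldots\}$ in DT. The equation $\xi f=g$ means
$f(t)=f(0)+\int_0^t g(\delta)\,d\delta$ in CT and $f(t+1)=g(t)$ in DT, for
all $t\in\mathbb{T}$. In formulas shared by the two cases,
$\int_0^t\cdots d\delta$ stands in DT for $\sum_{\delta=0}^{t-1}$. We put
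$\delta^+=\delta$ in CT and $\delta^+=\delta+1$ in DT.

A \emph{signal} is any function on $\mathbb{T}$ in DT. In CT it is a
piecewise-continuous one: it has finite one-sided limits, and finitely many
discontinuities on each bounded interval.

\section{Preliminaries}\label{sec:pre}

Fix a scheduling set $\mathbb{P}\subseteq\R^{\NP}$. Let $\mathcal{U}$,
$\mathcal{P}$ and $\mathcal{Y}$ be the sets of signals with values in
$\R^{\NU}$, $\mathbb{P}$ and $\R^{\NY}$. For $p\in\mathcal{P}$ we denote the
components by $p_1,\ldots,p_{\NP}$ and set $p_0=1$. As in \cite{PTM17},
\emph{we assume throughout that the affine hull of $\mathbb{P}$ is
$\R^{\NP}$}. Equivalently,
\begin{equation}\label{eq:span}
 \operatorname{span}\{(1,b)\mid b\in\mathbb{P}\}=\R^{\NP+1}.
\end{equation}
The set $\mathbb{P}$ need not be open, convex or bounded.

An LPV-SSA representation $\Sigma$ of dimension $\NX\ge0$ is a system
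\begin{equation}\label{eq:sys}
 \xi x=\sum_i p_i\,(A_ix+B_iu),\qquad y=\sum_i p_i\,C_ix,
\end{equation}
with constant matrices $A_i,B_i,C_i$ and state $x(t)\in\R^{\NX}$. Following
\cite{PTM17} we omit direct feedthrough; Remark \ref{rem:D} restores it.
Given $x(0)=\xo$ and $(u,p)\in\mathcal{U}\times\mathcal{P}$, the system has
a unique solution, whose output we denote by $\Y_{\Sigma,\xo}(u,p)$. By an
\emph{input-output function} we mean any map
$\F:\mathcal{U}\times\mathcal{P}\to\mathcal{Y}$.

\begin{definition}[Realization and minimality]
$\Sigma$ realizes $\F$ from $\xo$ if $\F=\Y_{\Sigma,\xo}$. It is a minimal
realization if no LPV-SSA representation of smaller dimension realizes $\F$
from any state.
\end{definition}

\begin{definition}[Reachability and observability]
$\Sigma$ is span-reachable from $\xo$ if the states $x(t)$ obtained from
$x(0)=\xo$, for all $u$, $p$ and $t$, span $\R^{\NX}$. It is observable if
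$x\mapsto\Y_{\Sigma,x}$ is injective.
\end{definition}

\begin{definition}[Isomorphism]
An isomorphism from $\Sigma$ to $\Sigma'$ is a constant invertible matrix
$T$ with $TA_i=A_i'T$, $TB_i=B_i'$ and $C_i=C_i'T$ for all $i$.
\end{definition}

Put $\ell=1+(\NP+1)\NU$. We collect the data of $\Sigma$ and $\xo$, other
than the $A_i$, in the matrices
\[
 \tB=\begin{bmatrix}\xo&B_0&\cdots&B_{\NP}\end{bmatrix},\quad
 \tC=\begin{bmatrix}C_0^\top&\cdots&C_{\NP}^\top\end{bmatrix}^\top .
\]
Thus $\tB$ has $\ell$ columns.

\section{Main results}\label{sec:main}

We first recall the IIR and state two lemmas that turn the notions of
Section \ref{sec:pre} into algebra. The realization theorem and its
consequences follow. Every statement holds in both CT and DT, under
assumption \eqref{eq:span}.

\subsection{Impulse response representation}

For $p\in\mathcal{P}$ and $\tau\le t$, define $w_s(t,\tau)$ in CT by
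\[
 w_\epsilon(t,\tau)=1,\qquad
 w_{si}(t,\tau)=\int_\tau^t p_i(\delta)\,w_s(\delta,\tau)\,d\delta .
\]
In DT, for a word $s=s_1\cdots s_k$ of length $k=t-\tau$, put
\[
 w_s(t,\tau)=p_{s_1}(\tau)\,p_{s_2}(\tau+1)\cdots p_{s_k}(t-1),
\]
the empty product being $1$, and put $w_s(t,\tau)=0$ for all other words.
In the notation of \cite{PTM17} this is $(w_s\diamond p)(t,\tau)$ in CT and
$(w_s\diamond p)(t-1,\tau)$ in DT.

A \emph{series} is a function $c$ from $Q^*$ to matrices of a fixed size
with $\ell$ columns, such that $\|c(s)\|\le K\rho^{|s|}$ for some
$K,\rho>0$ and all $s$. The next definition is \cite[Def.~8]{PTM17}.

\begin{definition}[Impulse response representation]\label{def:iir}
$\F$ has an IIR if there is a series $\theta$ with block rows
\[
 \theta_i(s)=\begin{bmatrix}\eta_i(s)&\theta_{i,0}(s)&\cdots&
 \theta_{i,\NP}(s)\end{bmatrix},\quad i\in Q,
\]
where $\eta_i(s)\in\R^{\NY}$ and $\theta_{i,j}(s)\in\R^{\NY\times\NU}$,
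such that for all $u$, $p$, $t$,
\begin{align*}
 \F(u,p)(t)&=g(t)+\int_0^t h(\delta,t)\,u(\delta)\,d\delta,\\
 g(t)&=\sum_{i,s}p_i(t)\,\eta_i(s)\,w_s(t,0),\\
 h(\delta,t)&=\sum_{i,j,s}p_i(t)\,p_j(\delta)\,\theta_{i,j}(s)\,
 w_s(t,\delta^+).
\end{align*}
The matrices $\theta(s)$ are the sub-Markov parameters of $\F$.
\end{definition}

Convergence of these sums is checked in the Appendix.

\begin{lemma}[Uniqueness of the IIR]\label{lem:unique}
An input-output function admits at most one series $\theta$ as in
Definition \ref{def:iir}. When it exists, we denote it by $\theta_\F$.
\end{lemma}

\begin{lemma}[Algebraic characterizations]\label{lem:dict}
Let $\Sigma$ be an LPV-SSA representation and $\xo$ one of its states.
\begin{enumerate}
\item[(a)] $\Sigma$ realizes $\F$ from $\xo$ if and only if $\F$ has an IIR
 and $\theta_\F(s)=\tC A_s\tB$ for all $s$.
\item[(b)] $\Sigma$ is span-reachable from $\xo$ if and only if
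 $\sum_s\im A_s\tB=\R^{\NX}$.
\item[(c)] $\Sigma$ is observable if and only if
 $\bigcap_s\ker\tC A_s=\{0\}$.
\end{enumerate}
\end{lemma}

\subsection{State-space realization theory}

\begin{definition}[Hankel matrix]
If $\F$ has an IIR, its Hankel matrix $\Hk$ is the infinite matrix with the
block $\theta_\F(sr)$ in block row $r$ and block column $s$. Its rank is
the dimension of the span of its columns.
\end{definition}

The following is the main theorem of \cite{PTM17}, stated there as
Theorems 1, 2 and 7.

\begin{theorem}[Existence, minimality and uniqueness]\label{thm:main}
Assume \eqref{eq:span}, and let $\F$ be an input-output function in CT or
DT.
\begin{enumerate}
\item $\F$ has an LPV-SSA realization if and only if it has an IIR and
 $\rank\Hk<\infty$. In that case its minimal realizations have dimension
 $\rank\Hk$.
\item A realization of $\F$ from $\xo$ is minimal if and only if it is
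 span-reachable from $\xo$ and observable.
\item If $\Sigma$ and $\Sigma'$ are minimal realizations of $\F$, from
 $\xo$ and $\xo'$ respectively, then there is an isomorphism $T$ from
 $\Sigma$ to $\Sigma'$ with $T\xo=\xo'$.
\end{enumerate}
\end{theorem}

\begin{remark}[Feedthrough]\label{rem:D}
Suppose that a term $\sum_ip_iD_iu$ is added to $y$ in \eqref{eq:sys}. For
the resulting input-output function,
\[
 \F(u,p)(0)-\F(0,p)(0)=\sum_ip_i(0)D_iu(0).
\]
By \eqref{eq:span}, all realizations of $\F$ therefore share the same
$D_i$. Theorem \ref{thm:main} applies once this term is subtracted from
$\F$.
\end{remark}

The conditions in Theorem \ref{thm:main} can be tested on finite matrices.
Let $\mathcal{R}_n$ have the block columns $A_s\tB$, and let
$\mathcal{O}_n$ have the block rows $\tC A_s$, for $|s|\le n$. Up to order
and repetition of blocks, these are the extended reachability and
observability matrices of \cite{PTM17}.

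\begin{corollary}[Rank conditions]\label{cor:rank}
Let $\NX\ge1$. Then $\Sigma$ is span-reachable from $\xo$ if and only if
$\rank\mathcal{R}_{\NX-1}=\NX$, and it is observable if and only if
$\rank\mathcal{O}_{\NX-1}=\NX$.
\end{corollary}

\begin{corollary}[Strong minimality]\label{cor:strong}
If $\Sigma$ is a minimal realization of $\Y_{\Sigma,0}$, then it is a
minimal realization of $\Y_{\Sigma,\xo}$ for every $\xo$.
\end{corollary}

We close with the Ho-Kalman algorithm \cite{HK66}, in the LPV form of
\cite{TAW12,PTM17}; see \cite{PvS10} for switched systems. Let $\F$ have an
IIR, and let $\Hk(n,m)$ be the part of $\Hk$ with $|r|\le n$ and
$|s|\le m$. Choose a factorization $\Hk(n,n+1)=\hat O\hat R$ in which
$\hat O$ has full column rank and $\hat R$ has full row rank. Denote their
blocks by $\hat O_r$ and $\hat R_s$, and put
$\bar R=[\hat R_s]_{|s|\le n}$ and $\bar R_i=[\hat R_{si}]_{|s|\le n}$. The
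algorithm returns the representation $\hat\Sigma$ and the initial state
given by
\[
 \tB=\hat R_\epsilon,\qquad \tC=\hat O_\epsilon,\qquad
 A_i=\bar R_i\bar R^\dagger,
\]
where $\dagger$ is the Moore-Penrose inverse.

\begin{theorem}[Ho-Kalman realization]\label{thm:hk}
Let $\F$ have an IIR.
\begin{enumerate}
\item If $\Hk(n,n)$, $\Hk(n+1,n)$ and $\Hk(n,n+1)$ have equal rank, then
 $\hat\Sigma$ satisfies $\tC A_s\tB=\theta_\F(s)$ for $|s|\le2n+1$.
\item If $\rank\Hk(n,n)=\rank\Hk$, then $\hat\Sigma$ is a minimal
 realization of $\F$ from the returned state.
\item The hypothesis of 2) holds whenever $\F$ has an LPV-SSA realization
 of dimension at most $n+1$.
\end{enumerate}
\end{theorem}

\begin{remark}[Need for a rank hypothesis]
Theorem 8 of \cite{PTM17} contains one more clause: with no rank
hypothesis, the algorithm should match $\theta_\F(s)$ for $|s|\le n$. We
omit this clause because it fails. Let the upper left entry of
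$\theta_\F(s)$ be $1,1,1,1,1,-2$ for $s=\epsilon,0,00,\ldots,00000$, and
let all other entries and parameters vanish. Take $n=2$ and
$\gamma=6^{1/4}$. With zero rows and columns deleted, the singular value
factorization of $\Hk(2,3)$ prescribed in \cite{PTM17} is
\[
 \hat O=\begin{bmatrix}1&1/\gamma\\1&1/\gamma\\1&-2/\gamma\end{bmatrix},
 \qquad
 \hat R=\begin{bmatrix}1&1&1&0\\0&0&0&\gamma\end{bmatrix}.
\]
It gives $\xo=e_1$ and
$A_0=\frac13\left[\begin{smallmatrix}2&0\\\gamma&0\end{smallmatrix}\right]$.
The upper left entry of $\tC A_0^2\tB$ is then $2/3$ instead of $1$.
Theorem \ref{thm:main} is not affected.
\end{remark}

\section{Conclusions}

We have derived the realization theorem for LPV-SSA representations from a
single recursion, shared by CT and DT. The scheduling set enters the
argument only through \eqref{eq:span}, and the signals only through their
local boundedness, their integrability, and the freedom to continue them by
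a constant. Under restrictions such as rate bounds on the scheduling
variable this freedom is lost, and the proof would need a further step.

\appendix[Proofs of the main results]

\subsection{Proofs of the results on the IIR}

For $(u,p)\in\mathcal{U}\times\mathcal{P}$ and a series $c$, define
\begin{align*}
 v&=\begin{bmatrix}0&p_0u^\top&\cdots&p_{\NP}u^\top\end{bmatrix}^\top,\\
 W_s(t)&=w_s(t,0)\,e_1+\int_0^tw_s(t,\delta^+)\,v(\delta)\,d\delta,\\
 Z_c(t)&=\sum_sc(s)\,W_s(t).
\end{align*}
Here $v$ and $W_s$ take values in $\R^\ell$. We write $Z_c\equiv0$ if
$Z_c(t)=0$ for all $u$, $p$ and $t$.

In DT all sums over $s$ are finite, since $w_s(t,\tau)=0$ for $|s|>t$. In
CT, suppose that all $|p_i|\le M$ on $[0,t_1]$. Induction gives
$|w_s(t,\tau)|\le(M(t-\tau))^{|s|}/|s|!$ on this interval. There are
$(\NP+1)^k$ words of length $k$, so
\[
 \sum_s\|c(s)\|\sup_{\tau\le t\le t_1}|w_s(t,\tau)|
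 \le Ke^{(\NP+1)\rho Mt_1}.
\]
Hence the sums defining $g$, $h$ and $Z_c$ converge absolutely and
uniformly on bounded time sets. They may be regrouped and integrated
termwise, and $Z_c$ is continuous in CT. In particular, the identity in
Definition \ref{def:iir} reads
\begin{equation}\label{eq:iir}
 \F(u,p)=\sum_ip_i\,Z_{\theta_i}.
\end{equation}
Note that $Z_c$ is linear in $c$, and that \emph{$Z_c(t)$ depends only on
the values of $(u,p)$ at times strictly before $t$}.

For a series $c$ let $c^i(s)=c(si)$. This is again a series.

\begin{lemma}[Recursion]\label{lem:rec}
For every series $c$,
\begin{equation}\label{eq:rec}
 Z_c(0)=c(\epsilon)e_1,\qquad
 \xi Z_c=c(\epsilon)v+\sum_ip_i\,Z_{c^i}.
\end{equation}
\end{lemma}

\begin{proof}
Clearly $W_\epsilon(0)=e_1$ and $W_{si}(0)=0$. Moreover,
\begin{equation}\label{eq:W}
 \xi W_\epsilon=v,\qquad \xi W_{si}=p_iW_s.
\end{equation}
In CT, this follows by inserting the definitions of $w_\epsilon$ and
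$w_{si}$ and exchanging the two integrations. In DT, the term $\delta=t$ of
$W_s(t+1)$ is $v(t)$ for $s=\epsilon$ and zero otherwise. The other terms
are evaluated with $w_\epsilon(t+1,\tau)=0$ and
$w_{si}(t+1,\tau)=p_i(t)w_s(t,\tau)$, valid for $\tau\le t$. Now multiply
the equations \eqref{eq:W} by $c(\epsilon)$ and $c(si)$, respectively, and
sum over $s$ and $i$.
\end{proof}

\begin{lemma}[Independence]\label{lem:ind}
\leavevmode
\begin{enumerate}
\item[(a)] Let $c_i$ be series and $G_i$ matrices such that
\begin{equation}\label{eq:free}
 \sum_ip_i(t)\bigl(Z_{c_i}(t)+G_iu(t)\bigr)=0
\end{equation}
whenever $(u,p)$ is constant from time $t$ on. Then $G_i=0$ and
$Z_{c_i}\equiv0$ for all $i$.
\item[(b)] If $c$ is a series and $Z_c\equiv0$, then $c=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take any $(u,p)$ and $t$. From time $t$ on, replace $(u,p)$ by a
constant $(a,b)\in\R^{\NU}\times\mathbb{P}$. This leaves $Z_{c_i}(t)$
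unchanged, so
\[
 \sum_ib_i\bigl(Z_{c_i}(t)+G_ia\bigr)=0,\qquad b_0=1.
\]
By \eqref{eq:span}, $Z_{c_i}(t)+G_ia=0$ for every $i$ and $a$. Thus
$Z_{c_i}(t)=0$ and $G_i=0$.

(b) Write
$c(\epsilon)=\begin{bmatrix}d&G_0&\cdots&G_{\NP}\end{bmatrix}$. By
\eqref{eq:rec}, $d=Z_c(0)=0$ and
\[
 \xi Z_c=\sum_ip_i\,(Z_{c^i}+G_iu).
\]
Let $(u,p)$ be constant from time $t$ on. In DT the right-hand side at $t$
equals $Z_c(t+1)$. In CT it is continuous on $[t,\infty)$, so its value at
$t$ is the right derivative of $Z_c$. In both cases this value is zero,
which is \eqref{eq:free} with $c_i=c^i$. By (a), we have shown
\[
 Z_c\equiv0\ \Longrightarrow\ c(\epsilon)=0\ \text{ and }\
 Z_{c^i}\equiv0\ \text{ for all }i.
\]
Since $c(si)=c^i(s)$, induction on $|s|$, for all such $c$ at once, gives
$c(s)=0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:unique}]
If $\theta$ and $\theta'$ both satisfy \eqref{eq:iir}, then \eqref{eq:free}
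holds with $c_i=\theta_i-\theta_i'$ and $G_i=0$. The two parts of Lemma
\ref{lem:ind} give $c_i=0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:dict}]
The function $c(s)=A_s\tB$ is a series, and $c^i=A_ic$. For this $c$,
\eqref{eq:rec} becomes
\[
 Z_c(0)=\xo,\qquad \xi Z_c=\sum_ip_i\,(A_iZ_c+B_iu).
\]
So $Z_c$ is the state trajectory $x$ of $\Sigma$, and
$y=\sum_ip_iZ_{C_ic}$. By \eqref{eq:iir}, $\Y_{\Sigma,\xo}$ has an IIR with
parameters $\tC A_s\tB$. These parameters determine the function, and by
Lemma \ref{lem:unique} the function determines them. This proves (a).

For $\nu\in\R^{\NX}$ we have $\nu^\top x=Z_{\nu^\top c}$. By Lemma
\ref{lem:ind}(b), $\nu$ is orthogonal to all reachable states if and only
if $\nu^\top A_s\tB=0$ for all $s$. This proves (b).

By (a), $\Y_{\Sigma,x_1}=\Y_{\Sigma,x_2}$ if and only if
$\tC A_s(x_1-x_2)=0$ for all $s$. This proves (c).
\end{proof}

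\subsection{Proof of the realization theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
A realizable function has an IIR by Lemma \ref{lem:dict}(a), so we may
assume that $\F$ has one. Regard the columns of $\Hk$ as functions
$f:Q^*\to\R^{(\NP+1)\NY}$, and let $V$ be their span. Let $H_s$ be the
block column $r\mapsto\theta_\F(sr)$, viewed as a linear map from $\R^\ell$
to $V$. Define the operators $(S_if)(r)=f(ir)$ and $Ef=f(\epsilon)$. Then
\[
 S_iH_s=H_{si},\qquad EH_s=\theta_\F(s),
\]
and in particular $S_iV\subseteq V$.

Suppose that $\dim V=\rank\Hk$ is finite. In a basis of $V$, the choice
$A_i=S_i|_V$, $\tB=H_\epsilon$, $\tC=E|_V$ defines a representation
$\Sigma_\F$ and an initial state, with
$\tC A_s\tB=EH_s=\theta_\F(s)$. By Lemma \ref{lem:dict}(a), $\Sigma_\F$ is
a realization of $\F$ of dimension $\rank\Hk$.

Now let $\Sigma$ be any realization of $\F$ from a state $\xo$. Define a
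linear map $O$ on $\R^{\NX}$ by $(Ox)(r)=\tC A_rx$. From $A_{sr}=A_rA_s$
and Lemma \ref{lem:dict}(a) we get
\begin{equation}\label{eq:O}
 OA_i=S_iO,\qquad OA_s\tB=H_s,\qquad EO=\tC.
\end{equation}
Hence $O$ maps $X=\sum_s\im A_s\tB$ onto $V$, and
\begin{equation}\label{eq:dim}
 \rank\Hk=\dim OX\le\dim X\le\NX.
\end{equation}
Together with the construction of $\Sigma_\F$, this proves 1).

It follows that $\Sigma$ is minimal exactly when both inequalities in
\eqref{eq:dim} are equalities, that is, when $X=\R^{\NX}$ and $O$ is
injective. By Lemma \ref{lem:dict}(b) and (c), this proves 2).

In that case $O$ is a bijection onto $V$. By \eqref{eq:O} it is an
isomorphism from $\Sigma$ to $\Sigma_\F$ that takes $\xo$ to $H_\epsilon
e_1$. If $O'$ is the corresponding map for $\Sigma'$, then $T=(O')^{-1}O$
satisfies 3).
\end{proof}

\subsection{Proofs of the consequences}

\begin{proof}[Proof of Corollary \ref{cor:rank}]
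Put $X_{-1}=\{0\}$ and $X_n=\im\mathcal{R}_n$. These spaces increase, and
$X_{n+1}=\im\tB+\sum_iA_iX_n$. So the chain is constant as soon as two
consecutive terms agree. It can grow at most $\NX$ times, whence
$X_{\NX-1}=\sum_s\im A_s\tB$. The same argument applies to the row spaces
of the $\mathcal{O}_n$. Now use Lemma \ref{lem:dict}(b) and (c).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:strong}]
Replacing the first column $0$ of $\tB$ by $\xo$ cannot shrink
$\sum_s\im A_s\tB$, and observability does not involve $\xo$. Apply Lemma
\ref{lem:dict}(b) and part 2) of Theorem \ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hk}]
1) The matrix $\Hk(n,n)=\hat O\bar R$ has the same rank as $\hat O\hat R$,
so $\bar R$ has full row rank. The matrix $\Hk(n+1,n)$ contains the rows of
$\Hk(n,n)$ and has the same rank, so its kernel is $\ker\bar R$. The block
rows $[\theta_\F(sir)]_{|s|\le n}$ of $\hat O\bar R_i$ occur in
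$\Hk(n+1,n)$, and $\hat O$ is injective. Hence
$\ker\bar R\subseteq\ker\bar R_i$, and therefore
\begin{equation}\label{eq:shift}
 A_i\bar R=\bar R_i\bar R^\dagger\bar R=\bar R_i.
\end{equation}
By induction, $A_s\tB=\hat R_s$ for $|s|\le n+1$.

For $|r|<n$ we have
$\hat O_rA_i\bar R=\hat O_r\bar R_i=\hat O_{ir}\bar R$, so
$\hat O_rA_i=\hat O_{ir}$. By induction, $\tC A_r=\hat O_r$ for $|r|\le n$.
Every word of length at most $2n+1$ is of the form $sr$ with $|s|\le n+1$
and $|r|\le n$, and then
$\tC A_{sr}\tB=\hat O_r\hat R_s=\theta_\F(sr)$.

2) The hypothesis implies that of 1), so \eqref{eq:shift} holds. It also
implies that the columns of the $H_s$ with $|s|\le n$ span $V$, and that
restriction to the words $|r|\le n$ maps $V$ bijectively onto $\im\hat O$.
Thus there is a linear bijection $T$ from $V$ to the state space of
$\hat\Sigma$ with $f(r)=\hat O_rTf$ for $f\in V$ and $|r|\le n$. It
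satisfies $\tC T=E|_V$, and $TH_s=\hat R_s$ for $|s|\le n+1$. In particular
$TH_\epsilon=\tB$. For $|s|\le n$, \eqref{eq:shift} gives
$TS_iH_s=\hat R_{si}=A_iTH_s$, so $TS_i=A_iT$ on $V$. Hence $T$ is an
isomorphism from $\Sigma_\F$ to $\hat\Sigma$ that preserves the initial
state.

3) A minimal realization has dimension $\NX=\rank\Hk\le n+1$, and the case
$\NX=0$ is trivial. Otherwise, by Theorem \ref{thm:main} and Corollary
\ref{cor:rank}, its matrices $\mathcal{O}_n$ and $\mathcal{R}_n$ both have
rank $\NX$. So does $\Hk(n,n)=\mathcal{O}_n\mathcal{R}_n$.
\end{proof}

\end{document}
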